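# Sharp Fano Inequalities for Several Variables, and a Threshold at Rényi Order 3/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—Han and Verdú bounded mutual information from below in terms of the probability $p$ that two random variables agree and the probability $q$ that independent copies of them agree. For $0<q<p\le1$, we find the best possible bound of this kind. The result holds for any number $m\ge2$ of variables, and for every $f$-divergence between the joint distribution and the product of its marginals that satisfies a convexity condition on the conjugate of $f$. It covers relative entropy, the Jensen–Shannon divergence, and the Rényi divergences of orders $0<\alpha\le1+1/m$. The extremal marginals are identical, depend on neither $p$ nor $f$, and have equal masses except possibly for one smaller mass. For two variables the range of orders is exact: these marginals are extremal for all $q<p$ if and only if $\alpha\le3/2$. Sharp bounds in terms of Rényi entropies follow.**

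***Index Terms*—Fano inequality, mutual information, total correlation, $f$-divergence, Rényi divergence.**

## I. THE HAN–VERDÚ INEQUALITY

Random variables cannot agree much more often than chance allows unless they are dependent. The Fano inequality quantifies this when one variable is equiprobable. Han and Verdú [1, Theorems 3 and 5] removed that assumption. Logarithms are natural, $h$ is the binary entropy, $d(\cdot\|\cdot)$ is the binary divergence, and $R_\beta$ is the Rényi entropy of order $\beta$.

*Theorem 1 ([1]):* Let $X,Y$ have a common alphabet, and let $\bar X,\bar Y$ be independent with the same marginals. Put $p=P[X=Y]$ and $q=P[\bar X=\bar Y]$. Then
$$I(X;Y)\ \ge\ d(p\|q)\ \ge\ pR_\infty(X)-h(p).\tag{1}$$

The first inequality is data processing applied to the indicator of agreement, an argument that goes back to Blahut [2]. The same argument applies to $m\ge2$ variables and to any $f$-divergence $D_f$, where $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f(0)=f(0+)$. Write
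$$I_f(X_1;\dots;X_m)=D_f(P_{X_1\cdots X_m}\|P_{X_1}\times\cdots\times P_{X_m}).$$
If $p$ and $q$ are the probabilities that all coordinates agree under the joint and the product distribution, then
$$I_f(X_1;\dots;X_m)\ge d_f(p\|q):=D_f([p,1-p]\,\|\,[q,1-q]).\tag{2}$$
This binary reduction underlies the Fano inequalities for general divergences, events and losses in [3]–[8].

The reduction ignores the fact that the two distributions have the same marginals. As observed in [1], equality in the first inequality of (1) with $p>q$ requires equiprobable variables, so $1/q$ must be an integer. Our purpose is to replace (2) by a bound that is attained for all $0<q<p\le 1$.

For $0<q<1$, there is exactly one distribution
$$c_q=(\underbrace{u,\dots,u}_{n},v),\qquad n\ge1,\quad 0<v\le u,\quad nu+v=1,\quad nu^m+v^m=q.$$
Indeed, as $v$ decreases from $1/(n+1)$ to $0$, the sum $nu^m+v^m$ increases from $(n+1)^{1-m}$ to $n^{1-m}$. Define
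$$F_f(p,q)=\min\{I_f(X_1;\dots;X_m):\ X_j\sim c_q\text{ for all }j,\ P[X_1=\dots=X_m]\ge p\}.\tag{3}$$
This is a convex program, which reduces to a minimization over one variable when $m=2$.

The conjugate $g(s)=\sup_{t>0}\{st-f(t)\}$ is finite on $J=(-\infty,f'(\infty))$. We call $f$ *$m$-admissible* if $g$ is twice continuously differentiable on $J$, $g'$ tends to infinity at the right end of $J$, and
$$(g'')^{1/(m-1)}\ \text{ is convex on }J.\tag{4}$$
Our main result, Theorem 3, says that for such $f$, for $0<q<p\le1$, and for arbitrary marginals,
$$I_f(X_1;\dots;X_m)\ge F_f(p,q).$$
No larger function of $(p,q)$ is a valid bound. We do not address agreement below chance, $p<q$.

Two groups of exact results are closest to ours. When the whole distribution of $X$ is known, the least mutual information at a given error probability is Erokhin's rate-distortion function [9]; see also [10], [11]. That problem is convex, whereas here every marginal varies under a nonconvex constraint. At the endpoint $p=1$, our problem becomes a comparison of entropies of a single distribution. There, the extremal role of $c_q$ is due to Harremoës and Topsøe [12] for Shannon entropy, and is treated for Rényi entropies in [13].

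Section II proves a comparison between marginals. Section III deduces the sharp bound and shows that, for two variables, it holds for Rényi divergences exactly up to order $3/2$. Section IV gives bounds in terms of Rényi entropies.

## II. A COMPARISON OF MARGINALS

We use the dual potentials of divergence-regularized optimal transport [14], [15], and Danskin's argument for differentiating a minimum [16]. The facts we need are proved below. The plan of showing that an optimizer has two distinct masses, one of which occurs only once, is familiar from extremal problems for power sums [12], [17]. Here the objective is not a sum over letters, and the $m$ marginals must also be shown to coincide.

Throughout this section, $g$ is *regular*: it is smooth on $\mathbb R$, satisfies (4) there, and
$$g''>0,\qquad g'''>0,\qquad g'(-\infty)=0,\qquad g'(\infty)=\infty.$$
Fix $\lambda>0$, and put
$$G(s)=g(s)-s,\qquad k(s)=g(s+\lambda)-g(s),\qquad \kappa=k''/k'.$$
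The function $G$ is strictly convex and tends to infinity at both ends, and $k,k',k''>0$. By (4) and the Minkowski inequality,
$$y(s):=k'(s)^{1/(m-1)}=\Big(\int_0^\lambda g''(s+t)\,dt\Big)^{1/(m-1)}$$
is convex. Consequently,
$$\kappa'\ge-\frac{\kappa^2}{m-1},\qquad kk''\ge\frac{m-1}{m}(k')^2.\tag{5}$$
The first inequality restates $y''\ge0$. For the second, bound $y$ below by its tangent at $s$ to get
$$k(s)\ge\int_0^{y/y'}(y-ty')^{m-1}dt=\frac{y^m}{my'},$$
and multiply by $k''=(m-1)y^{m-2}y'$.

Let $a=(a_1,\dots,a_m)$ be distributions on $\{0,1,\dots,N\}$, and let $\bar X_j\sim a_j$ be independent. The letter $0$ is a *blank*, on which agreement does not count. Thus the agreement event is $\Delta=\{(x,\dots,x):x\ge1\}$, and its probability is
$$\chi(a)=\sum_{x\ge1}\prod_j a_j(x).$$
Put $A_j(x)=\partial\chi/\partial a_j(x)$. This equals $\prod_{i\ne j}a_i(x)$ for $x\ge1$, and $0$ for $x=0$.

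For real functions $\varphi=(\varphi_1,\dots,\varphi_m)$ on the alphabet, write $s(x)=\sum_j\varphi_j(x)$ and define
$$
\begin{aligned}
V(a,\varphi)&=E\Big[g\Big(\lambda1_\Delta+\sum_j\varphi_j(\bar X_j)\Big)-\sum_j\varphi_j(\bar X_j)\Big]\\
&=E\,G\Big(\sum_j\varphi_j(\bar X_j)\Big)+\sum_{x\ge1}k(s(x))\prod_ja_j(x),
\end{aligned}\tag{6}
$$
$$\Phi(a)=\inf_\varphi V(a,\varphi),\qquad W_j(t)=E\,G\Big(t+\sum_{i\ne j}\varphi_i(\bar X_i)\Big).$$
Adding unused letters or relabeling nonblank letters does not change $\Phi$.

*Lemma 1:* For each $a$ there is a unique $\varphi$, called its *potentials*, such that $\varphi_1(0)=\dots=\varphi_m(0)$ and
$$W_j'(\varphi_j(x))+A_j(x)k'(s(x))=0\quad\text{for all }j,x.\tag{7}$$
Any $\varphi$ that satisfies (7) whenever $a_j(x)>0$ minimizes $V(a,\cdot)$. The potentials are continuous in $a$. The function $\Phi$ is continuously differentiable on the product of simplices, including its boundary, with gradient
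$$\frac{\partial\Phi}{\partial a_j(x)}=W_j(\varphi_j(x))+A_j(x)k(s(x)).\tag{8}$$

*Proof:* Restricted to the product of the supports, the arrays $\big(\sum_j\varphi_j(x_j)\big)$ form a linear space, on which $V$ is strictly convex and coercive. Hence a minimizer exists, and it is unique on the supports up to additive constants with sum zero. By convexity, it is characterized by stationarity, which is (7) on the supports.

Equation (7) can be written as
$$E\Big[g'\Big(\lambda1_\Delta+\sum_i\varphi_i(\bar X_i)\Big)\,\Big|\,\bar X_j=x\Big]=1,\tag{9}$$
where conditioning means substituting $x$. When $a_j(x)=0$, this determines $\varphi_j(x)$ uniquely from the values on the supports. The normalization then fixes the constants.

Comparing (9) at $x$ and at $0$ gives $\varphi_j(0)-\lambda\le\varphi_j(x)\le\varphi_j(0)$. Equation (9) at $0$ then gives
$$g'(m\varphi_1(0)-(m-1)\lambda)\le1\le g'(m\varphi_1(0)).$$
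So the potentials are bounded uniformly in $a$, and uniqueness implies continuity. Finally, if $\varphi,\tilde\varphi$ are the potentials of $a,\tilde a$, then
$$V(\tilde a,\tilde\varphi)-V(a,\tilde\varphi)\le\Phi(\tilde a)-\Phi(a)\le V(\tilde a,\varphi)-V(a,\varphi).$$
Together with continuity of the potentials, this proves the differentiability claim and (8). □

*Lemma 2:* Let $U$ be smooth on $\mathbb R$ with $U''>0$ and $U'''\ge0$. Suppose that it has a minimum at $t_0$ and that $U(t_0)\le0$. On $(-\infty,t_0)$, the ratio $r=U/U'$ has the following properties:

a) where $r\le0$, we have $1/2\le r'\le1$;

b) where $r>0$, we have $r'>1$, and $r'$ is increasing.

*Proof:* We have $r'=1-UU''/(U')^2$. Let $t_1\le t_0$ be the first zero of $U$. On $(-\infty,t_1]$, the function $(U')^2-2UU''$ has derivative $-2UU'''\le0$. It is nonnegative at $t_1$, hence on that whole interval. This gives a). On $(t_1,t_0)$, the positive function $-U$ increases, $U''$ does not decrease, and $(U')^2$ decreases. This gives b). □

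When $a_1=\dots=a_m$, uniqueness shows that the $\varphi_j$ coincide, and so the $W_j$ equal a common function $W$. For $z\ge0$, let $\tau=\tau(z)$ be the unique solution of $W'(\tau)+zk'(m\tau)=0$, and put
$$\Lambda_a(z)=W(\tau)+zk(m\tau).$$
Then (8) equals $\Lambda_a(a_1(x)^{m-1})$. Implicit differentiation gives
$$\tau'=-\frac{k'}{W''+mzk''}<0,\qquad \Lambda_a'(z)=k-\frac{(m-1)z(k')^2}{W''+mzk''},\tag{10}$$
where $W''$ is evaluated at $\tau$, and $k,k',k''$ at $m\tau$. Both expressions are jointly continuous in $(a,z)$.

*Lemma 3:* $\Phi(c_q,\dots,c_q)$ is nondecreasing in $q$, where $c_q$ is placed on nonblank letters.

*Proof:* By (5) and (10), $\Lambda_a'\ge k-(m-1)(k')^2/(mk'')\ge0$. For fixed $n$ and $u=(1-v)/n$,
$$\frac{d\Phi}{dv}=m\big[\Lambda_a(v^{m-1})-\Lambda_a(u^{m-1})\big]\le0,$$
while $q$ decreases in $v$. The pieces for consecutive $n$ join continuously. □

*Theorem 2:* Let $g$ be regular, $\lambda>0$, and $0<q<1$. If $\chi(a)\le q$, then
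$$\Phi(a)\le\Phi(c_q,\dots,c_q).$$

*Proof:* By Lemma 3 and continuity, it suffices to treat $\chi(a)=q$. Enlarge the alphabet so that $N>q^{-1/(m-1)}$, and let $a$ maximize $\Phi$ on the compact set $\{\chi=q\}$.

Suppose that $a_j(x)=0<a_i(x)$ for some $x\ge1$. Then $A_i(x)=0$, so $\varphi_i(x)=\varphi_i(0)$. Moving all the masses at $x$ to the blank preserves $\chi$, $V$, and (7) on the supports. It therefore preserves $\Phi$. So we may assume that every nonblank letter is either unused or *active*, meaning that all its $m$ masses are positive. We show that every $a_j$ is then the same relabeling of $c_q$.

*1) First-order conditions.* Consider the face consisting of the points with the same supports as $a$. If the differential of $\chi$ along this face vanishes at $a$, then $A_j$ is constant on the support of $a_j$. Averaging shows that the constant is $q$. Hence there is no blank mass, and $a_j(x)=q^{-1}\prod_ia_i(x)$ does not depend on $j$. Thus $a_j(x)^{m-1}=q$ on the support, and we are done.

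Otherwise there is a Lagrange multiplier $\mu$ such that $\Psi=\Phi-\mu\chi$ is stationary at $a$ along the face. As $\tilde a\to a$ in the full product of simplices,
$$\Psi(\tilde a)\le\Psi(a)+o(|\chi(\tilde a)-q|).\tag{11}$$
To see this, fix a direction $b$ tangent to the face along which $\chi$ has derivative $1$ at $a$. Some $t=O(|\chi(\tilde a)-q|)$ makes $\tilde a+tb$ feasible. Then $\Psi(\tilde a+tb)\le\Psi(a)$ by maximality, and $\Psi(\tilde a+tb)-\Psi(\tilde a)=o(t)$ by Lemma 1 and stationarity.

By stationarity, $\partial\Psi/\partial a_j(x)$ is constant on the support of $a_j$. Averaging (8) shows that the constant is $\gamma=\Psi(a)$, the same for every $j$. Put $U_j=W_j-\gamma$. Every active letter satisfies
$$U_j(\varphi_j(x))=-A_j(x)\,[k(s(x))-\mu],\qquad U_j'(\varphi_j(x))=-A_j(x)\,k'(s(x))<0.\tag{12}$$
By (7), $U_j$ has its minimum at $\varphi_j(0)$. Moreover,
$$U_j(\varphi_j(0))\le0,\quad\text{with equality if }a_j(0)>0.\tag{13}$$
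The equality is stationarity. The inequality follows from (11) on moving a small mass of $a_j$ from an active letter to the blank.

*2) There are at most two types of active letters.* Lemma 2 applies to $r_j=U_j/U_j'$. On the intersection of the ranges of the $r_j$, which is an open interval unbounded below, define
$$S(\rho)=\sum_jr_j^{-1}(\rho),\qquad Z(\rho)=k(S(\rho))-\rho k'(S(\rho))-\mu.$$
For $\rho\le0$ we have $S'\ge m$. For $\rho>0$ we have $0<S'<m$, and $S'$ is decreasing.

For an active letter $x$, (12) shows that $\rho(x)=r_j(\varphi_j(x))$ does not depend on $j$ and is a zero of $Z$. Call it the *type* of $x$. The type determines every $\varphi_j(x)$, then every $A_j(x)$ by (12), and then
$$a_j(x)=\Big(\prod_iA_i(x)\Big)^{1/(m-1)}\Big/A_j(x).$$

Now
$$Z'=k'(S)\,S'\,(1-T),\qquad T(\rho)=\frac1{S'(\rho)}+\rho\,\kappa(S(\rho)).$$
For $\rho\le0$ we have $T\le1/m<1$. At a point $\rho>0$ where $T=1$, we have $\rho\kappa S'=S'-1$, so (5) gives
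$$T'\ge\kappa+\rho\kappa'S'\ge\kappa\Big(1-\frac{S'-1}{m-1}\Big)>0.$$
Thus $T$ meets $1$ at most once, and crosses it upward. It follows that $Z$ has at most two zeros, and at most one in $\rho\le0$. If there are two, then
$$\rho>0\ \text{ and }\ T(\rho)>1\quad\text{at the larger zero.}\tag{14}$$

In the next two steps we compare a pair of coordinates, labeled $1$ and $2$. Put
$$\Gamma(t)=E\,G\Big(t+\sum_{i\ge3}\varphi_i(\bar X_i)\Big)-\gamma,$$
so that
$$U_1(t)=E\,\Gamma(t+\varphi_2(\bar X_2)),\qquad U_2(t)=E\,\Gamma(t+\varphi_1(\bar X_1)).\tag{15}$$
By (13), $\min\Gamma\le0$. Hence Lemma 2 also applies to $\Gamma$.

*3) The blank has no mass.* Suppose that $a_1(0)>0$. Then $U_1\ge0$ by (13), so all active letters have a single type $\rho\le0$.

If $a_2(0)=0$, then $\varphi_2(\bar X_2)$ is constant, and (15) gives $\Gamma\ge0$. By strict convexity, $\Gamma$ has at most one zero. Since $\varphi_1(\bar X_1)$ takes two distinct values, $U_2$ is positive everywhere, contrary to (13). Therefore $a_j(0)>0$ for every $j$.

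Let $x$ be active. The tangent to $U_1$ at $\varphi_1(x)$ lies below $U_1$, and $U_1(\varphi_1(0))=0$. Hence
$$-\rho\le\varphi_1(0)-\varphi_1(x)<s(0)-s(x).$$
By convexity of $k$,
$$\mu=k(s(x))-\rho k'(s(x))<k(s(0)).\tag{16}$$

If there are $\ell$ active letters, each has all its masses at most $1/\ell$, so $q\le\ell^{1-m}$ and $\ell<N$. Choose an unused letter $x_*$, and form $a^\varepsilon$ by moving mass $\varepsilon$ from the blank to $x_*$ in every coordinate. Then $\chi(a^\varepsilon)=q+\varepsilon^m$.

Let $\varphi^\varepsilon$ be the potentials of $a^\varepsilon$. In each coordinate, replace $\varphi_j^\varepsilon(0)$ and $\varphi_j^\varepsilon(x_*)$ by their average weighted by $a_j^\varepsilon$. By Jensen's inequality, this does not increase the term $E\,G$ in (6). Consequently,
$$\Phi(a^\varepsilon)\ge\Phi(a)+\varepsilon^mk\Big(\sum_j\varphi_j^\varepsilon(x_*)\Big).$$
By Lemma 1, $\varphi_j^\varepsilon(x_*)\to\varphi_j(x_*)=\varphi_j(0)$. Thus
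$$\Psi(a^\varepsilon)-\Psi(a)\ge\varepsilon^m\,[k(s(0))-\mu+o(1)].$$
In view of (16), this contradicts (11).

*4) The marginals coincide.* If there is only one type, every $a_j$ is equiprobable on the active letters, and we are done. Suppose there are two. Let $\xi_j<\eta_j$ be the values of $\varphi_j$ on the lower and the higher type, and let $\pi_j\in(0,1)$ be the $a_j$-probability of the lower type.

Multiply (12) by $a_j(x)$ and sum over the letters of the lower type. Since $a_j(x)A_j(x)$ does not depend on $j$,
$$\pi_1U_1(\xi_1)=\pi_2U_2(\xi_2),\qquad \pi_1U_1'(\xi_1)=\pi_2U_2'(\xi_2).$$
Substituting (15) and canceling the common terms gives
$$
\begin{aligned}
\pi_1(1-\pi_2)\,\Gamma(\xi_1+\eta_2)&=\pi_2(1-\pi_1)\,\Gamma(\eta_1+\xi_2),\\
\pi_1(1-\pi_2)\,\Gamma'(\xi_1+\eta_2)&=\pi_2(1-\pi_1)\,\Gamma'(\eta_1+\xi_2).
\end{aligned}\tag{17}
$$
Because $\Gamma'$ is increasing, $\Gamma'(\eta_1+\xi_2)\le U_1'(\eta_1)<0$. Likewise $\Gamma'(\xi_1+\eta_2)<0$. By Lemma 2, $\Gamma/\Gamma'$ is injective where $\Gamma'<0$. Dividing the equations in (17) therefore gives $\xi_1+\eta_2=\eta_1+\xi_2$. The second equation then gives $\pi_1=\pi_2$.

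Letters of the same type have equal masses, so $a_1=a_2$. The pair was arbitrary, and hence all the marginals coincide. Since $\tau'<0$ in (10), the letters of the higher type have a mass $v$ smaller than the mass $u$ of the others.

*5) The smaller mass occurs once.* Evaluate (10) at $z=v^{m-1}$, and let $\rho$ be the higher type. By (12), $k-\mu=\rho k'$ and $W'=-zk'$. Also $m/S'=r_1'=1-\rho W''/W'$. These identities give
$$\rho\,(W''+mzk'')=zk'\,(mT-1).$$
Therefore, by (14),
$$\Lambda_a'(v^{m-1})-\mu=\rho k'\,\frac{m(T-1)}{mT-1}>0.\tag{18}$$

Suppose that two letters have mass $v$. Form $a^t$ by changing their masses to $v+t$ and $v-t$ in every coordinate. By (18) and joint continuity, there is a $C>0$ such that, for small $t>0$,
$$\frac{d}{dt}\Psi(a^t)=m\int_{(v-t)^{m-1}}^{(v+t)^{m-1}}\big[\Lambda_{a^t}'(z)-\mu\big]\,dz\ge Ct.$$
So $\Psi(a^t)-\Psi(a)\ge Ct^2/2$, whereas $\chi(a^t)-q=O(t^2)$. This contradicts (11). Hence the common marginal is $c_q$. □

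## III. SHARP LOWER BOUNDS

*Theorem 3:* Let $m\ge2$, $0<q<1$ and $0\le p\le1$. Suppose that:

a) $f$ is $m$-admissible;

b) $X_1,\dots,X_m$ take values in a common standard Borel space, and $P[X_1=\dots=X_m]\ge p$;

c) independent variables $\bar X_j$ with the same marginals satisfy $P[\bar X_1=\dots=\bar X_m]\le q$.

Then
$$I_f(X_1;\dots;X_m)\ge F_f(p,q).\tag{19}$$
If $p\ge q$, equality is attained by variables with marginals $c_q$ whose probabilities in b) and c) are exactly $p$ and $q$.

*Proof:* We first approximate the conjugate $g$ by regular functions. Since $f$ is finite on $(0,\infty)$, we have $g'(-\infty)=0$. The nonnegative convex function $w=(g'')^{1/(m-1)}$ is nondecreasing, because $w^{m-1}$ is integrable at $-\infty$.

Choose points $b_i\in J$ increasing to $\sup J$, and replace $w$ to the right of $b_i$ by a supporting line at $b_i$. Convolve the result with a smooth probability density supported in $[0,1/i]$, and add $e^s/i$. This gives smooth positive convex functions $w_i$ with $w_i'>0$. On $J$, they satisfy $w_i\le w+e^s$ and $w_i\to w$. Define $g_i$ by
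$$g_i'(s)=\int_{-\infty}^sw_i(t)^{m-1}dt,$$
with $g_i=g$ at a fixed point of $J$. Each $g_i$ is regular. By dominated convergence, $g_i'\to g'$ and $g_i\to g$ locally uniformly on $J$.

The conjugates $f_i(t)=\sup_s\{st-g_i(s)\}$ satisfy
$$f_i(t)\to f(t)\quad(t>0),\qquad \liminf_i f_i(t_i)\ge f(t)\quad(t_i\to t\ge0).\tag{20}$$
For the first claim, choose $s_-,s_+\in J$ with $g'(s_-)<t<g'(s_+)$. For large $i$ the supremum is attained in $[s_-,s_+]$, where the convergence is uniform. For the second, pass to the limit in $f_i(t_i)\ge st_i-g_i(s)$ and take the supremum over $s\in J$.

Now suppose that the alphabet is $\{1,\dots,N\}$. Let $P$ be the joint distribution, $a$ its marginals, and $Q$ their product. For $0<\delta<1$, the distribution $P_\delta=(1-\delta)P+\delta Q$ has marginals $a$ and a positive density $L$ with respect to $Q$. Fix $\lambda>0$, and let $\Phi_i$ be the function of Section II built from $g_i$. The inequality $g_i(s)\ge sL-f_i(L)$, inserted in (6), and Theorem 2 give
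$$\lambda P_\delta(\Delta)-E_Qf_i(L)\le\Phi_i(a)\le\Phi_i(c_q,\dots,c_q).$$

Let $Q^*$ be the product of $m$ copies of $c_q$. With the corresponding potentials, put $L_i=g_i'(\lambda1_\Delta+\sum_j\varphi_j)$. By (9), $P_i=L_iQ^*$ has all its marginals equal to $c_q$. Since $g_i(s)=sg_i'(s)-f_i(g_i'(s))$,
$$\Phi_i(c_q,\dots,c_q)=\lambda P_i(\Delta)-E_{Q^*}f_i(L_i).$$
Pass to a subsequence along which $P_i$ converges, and apply (20). Then let $\delta\to0$, using $D_f(P_\delta\|Q)\le D_f(P\|Q)$. The result is
$$D_f(P\|Q)\ge\lambda p-\max_{0\le t\le1}\{\lambda t-F_f(t,q)\}.$$
The function $F_f(\cdot,q)$ is convex, nondecreasing and lower semicontinuous, and it vanishes on $[0,q]$. Hence the supremum of the right side over $\lambda>0$ is $F_f(p,q)$. This proves (19) for finite alphabets.

For a general alphabet, quantize by a refining sequence of finite partitions that separates points. The agreement events decrease to the diagonal. Thus, for any $q'\in(q,1)$, a fine enough quantization satisfies b), and satisfies c) with $q'$ in place of $q$. Data processing gives $I_f\ge F_f(p,q')$. As $q'\downarrow q$, we have $c_{q'}\to c_q$ on a fixed set of letters. Taking a limit point of the minimizers in (3) gives $\liminf F_f(p,q')\ge F_f(p,q)$.

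Finally, a minimizer in (3) attains (19). If $p\ge q$, mixing it with $Q^*$ makes its agreement probability exactly $p$ without increasing the divergence. □

Condition (4) is easy to check. If $g''$ is log-convex, it holds for every $m$. This covers the following divergences.

| Divergence | $f(t)$ | $g''(s)$ |
|---|---|---|
| Relative entropy | $t\log t-t+1$ | $e^s$ |
| Reverse relative entropy | $t-1-\log t$ | $(1-s)^{-2}$ |
| Jensen–Shannon | $t\log t-(1+t)\log\frac{1+t}2$ | $2e^s(2-e^s)^{-2}$ |

In the first case, $I_f$ is the mutual information when $m=2$, and the total correlation in general.

The Rényi divergence $D_\alpha$, for $\alpha>0$ and $\alpha\ne1$, is an increasing function of the $f$-divergence with
$$f_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad g''(s)=\big(1+(\alpha-1)s\big)_+^{(2-\alpha)/(\alpha-1)}.$$
For $\alpha<1$, this $g''$ is log-convex on $J$. For $\alpha>1$, condition (4) reads $(2-\alpha)/(\alpha-1)\ge m-1$. With $f_1(t)=t\log t-t+1$, we conclude that
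$$f_\alpha\text{ is }m\text{-admissible for }0<\alpha\le1+1/m.\tag{21}$$

The next result shows that (19) is strictly stronger than (1) and (2) outside a countable set of values of $q$.

*Theorem 4:* Let $f$ be $m$-admissible, $0<q<p\le1$, and $d_f(p\|q)<\infty$. Then $F_f(p,q)\ge d_f(p\|q)$, with equality if and only if $q=M^{1-m}$ for an integer $M$.

*Proof:* Apply (2) to a minimizer with agreement probability $p$. Since $g$ is differentiable on $J$ and $g'$ takes every positive value, $f$ is strictly convex. Equality therefore requires the density with respect to $Q^*$ to be $p/q$ on $\Delta$ and $(1-p)/(1-q)$ elsewhere. This density has the required marginals exactly when
$$\frac pq\,c_q(x)^{m-1}+\frac{1-p}{1-q}\big(1-c_q(x)^{m-1}\big)=1$$
for each of the $n+1$ letters $x$, that is, when $c_q(x)^{m-1}=q$ for each of them. □

To evaluate (3), average a minimizer over permutations of the coordinates and of the $n$ letters of mass $u$. By convexity, it remains a minimizer. For $m=2$, its density is then constant on each of four sets: agreement on the last letter, agreement on another letter, disagreement involving the last letter, and all other disagreements. Thus, for $p\ge q$,
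$$F_f(p,q)=\min_tD_f\big([v-t,\ p-v+t,\ 2t,\ 1-p-2t]\ \big\|\ [v^2,\ nu^2,\ 2nuv,\ n(n-1)u^2]\big).$$
Here $t$ ranges over the values that make the first vector nonnegative, with its last entry zero if $n=1$.

For example, if $p\ge q\ge1/2$, the sharp bound on mutual information is
$$I(X;Y)\ge2h(v)-H(1-v-t,\ v-t,\ t,\ t),\qquad v=\frac{1-\sqrt{2q-1}}2,\quad t=\frac{1-p}2.\tag{22}$$
At $p=0.9$ and $q=0.82$, this is about $0.0627$ nats, while $d(p\|q)\approx0.0250$. As $p\downarrow q$, the right side of (22) is asymptotic to $(p-q)^2/(2(1-q)^2)$, and $d(p\|q)$ to $(p-q)^2/(2q(1-q))$. Their ratio tends to $q/(1-q)$, so the gain over (1) can be an arbitrarily large factor.

Since the extremal marginals do not depend on $f$, one might expect (19) to hold for every divergence. It does not, and for two variables the range in (21) is exact.

*Theorem 5:* Let $0<\alpha<\infty$ and $f=f_\alpha$.

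a) For $m=2$, hypotheses b) and c) of Theorem 3 imply (19) for all $0<q<p\le1$ if and only if $\alpha\le3/2$.

b) For $m\ge3$, this implication holds if $\alpha\le1+1/m$, and fails if $\alpha>1+1/(m-1)$.

*Proof:* The positive statements follow from (21). For $\alpha>1$, the divergence is an increasing function of
$$K(P)=\sum P^\alpha Q^{1-\alpha},$$
where $Q$ is the product of the marginals of $P$.

Let $m=2$ and $\alpha>3/2$. Choose $\beta$ with $\max\{1,1/(\alpha-1)\}<\beta<2$. For small $\delta>0$, put $\varepsilon=\delta^\beta$, $p=1-\varepsilon$, and $q=1/3+2\delta^2/3$. The distributions
$$c=c_q=\tfrac13(1+\delta,\ 1+\delta,\ 1-2\delta),\qquad \tilde c=\tfrac13(1+2\delta,\ 1-\delta,\ 1-\delta)$$
both have sum of squares $q$.

Let $P$ have both marginals $c$ and agreement probability at least $p$. The number $e_x=c(x)-P(x,x)$ is the off-diagonal mass of row $x$, and also of column $x$. Hence $e_3\le e_1+e_2$. Since $e_1+e_2+e_3\le\varepsilon$, we get $e_3\le\varepsilon/2$. Dropping the off-diagonal terms of $K$ and using convexity of $t^\alpha$,
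$$
\begin{aligned}
K(P)&\ge\sum_xc(x)^{2-\alpha}-\alpha\sum_xc(x)^{1-\alpha}e_x\\
&\ge\sum_xc(x)^{2-\alpha}-\frac{\alpha\varepsilon}2\big(c(1)^{1-\alpha}+c(3)^{1-\alpha}\big)\\
&=\sum_xc(x)^{2-\alpha}-\alpha3^{\alpha-1}\varepsilon\Big(1+\frac{\alpha-1}2\,\delta+O(\delta^2)\Big).
\end{aligned}
$$
Let $\tilde P$ have both marginals $\tilde c$, mass $\varepsilon/2$ at each of $(2,3)$ and $(3,2)$, and no other off-diagonal mass. Then
$$K(\tilde P)=\sum_x\tilde c(x)^{2-\alpha}-\alpha3^{\alpha-1}\varepsilon\big(1+(\alpha-1)\delta+O(\delta^2)\big)+O(\varepsilon^2+\varepsilon^\alpha).$$
The two sums of powers differ by $O(\delta^3)$, because $c$ and $\tilde c$ have the same sum and the same sum of squares. Therefore, uniformly in $P$,
$$K(P)-K(\tilde P)\ge\tfrac12\alpha(\alpha-1)3^{\alpha-1}\varepsilon\delta-O(\delta^3+\varepsilon\delta^2+\varepsilon^2+\varepsilon^\alpha).$$
By the choice of $\beta$, every error term is $o(\varepsilon\delta)$. So $\tilde P$ violates (19) for small $\delta$.

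Now let $m\ge3$, $\alpha>1+1/(m-1)$, and $p=1$. Equal variables with distribution $c$ have $K=\sum_xc(x)^{m-(m-1)\alpha}$, and the exponent is negative. As $q\uparrow2^{1-m}$, the last mass of $c_q=(u,u,v)$ tends to zero, so $K\to\infty$. The distribution $(1-2z,z,z)$ with $z\le1/3$ and the same value of $q$ has masses bounded away from zero, so its $K$ stays bounded. □

For $m\ge3$, we do not determine the threshold within the interval $[1+1/m,\ 1+1/(m-1)]$.

## IV. AGREEMENT AND RÉNYI ENTROPY

Suppose that $m$ terminals observe $Z_1,\dots,Z_m$ and try to produce a common random symbol without communicating. Terminal $j$ computes an output $X_j$, in a common countable alphabet, from $Z_j$ and private randomness. Theorem 3 gives the least dependence between the observations that this task requires.

*Theorem 6:* Let $f$ be $m$-admissible, $r>0$, and $P[X_1=\dots=X_m]\ge p$.

a) If $\frac1m\sum_jR_m(X_j)\ge r$, then
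$$I_f(Z_1;\dots;Z_m)\ge F_f\big(p,\ e^{-(m-1)r}\big).$$

b) If $R_\infty(X_j)\ge r$ for every $j$, then, with $u=e^{-r}$ and $n=\lceil1/u\rceil-1$,
$$I_f(Z_1;\dots;Z_m)\ge F_f\big(p,\ nu^m+(1-nu)^m\big).$$

Both bounds are attained for every $p\in[0,1]$ and $r>0$.

*Proof:* By data processing, it suffices to bound $I_f(X_1;\dots;X_m)$. The Hölder inequality gives
$$P[\bar X_1=\dots=\bar X_m]\le\prod_j\Big(\sum_xP_{X_j}(x)^m\Big)^{1/m}.$$
In case a), the right side is at most $e^{-(m-1)r}$. In case b), every marginal is majorized by $(u,\dots,u,1-nu)$, so the right side is at most $nu^m+(1-nu)^m$. Apply Theorem 3. For equality, take $Z_j=X_j$ distributed as a minimizer in (3). Its marginals have the relevant Rényi entropy exactly $r$. □

Finally, let $Y$ be the outcome of a test for a nonconstant discrete hypothesis $X$, based on an observation $Z$, and put $p=P[X=Y]$. Since $P[\bar X=\bar Y]\le e^{-R_\infty(X)}$, data processing and Theorem 3 give
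$$I(X;Z)\ge F_{f_1}\big(p,\ e^{-R_\infty(X)}\big).$$
When the test does better than blind guessing, that is, when $p>e^{-R_\infty(X)}$, Theorem 4 shows that this bound is at least $d(p\|e^{-R_\infty(X)})$, and hence at least $pR_\infty(X)-h(p)$. It is strictly larger than both unless $e^{R_\infty(X)}$ is an integer. Unlike the bounds of Theorem 6, it uses the entropy of only one variable, and we do not claim that it is always attained.

## REFERENCES

[1] T. S. Han and S. Verdú, "Generalizing the Fano inequality," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1247–1251, 1994.

[2] R. E. Blahut, "Information bounds of the Fano–Kullback type," *IEEE Trans. Inform. Theory*, vol. 22, pp. 410–421, 1976.

[3] A. A. Gushchin, "On Fano's lemma and similar inequalities for the minimax risk," *Theory Probab. Math. Statist.*, vol. 67, 2003.

[4] A. Guntuboyina, "Lower bounds for the minimax risk using $f$-divergences, and applications," *IEEE Trans. Inform. Theory*, vol. 57, pp. 2386–2399, 2011.

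[5] X. Chen, A. Guntuboyina, and Y. Zhang, "On Bayes risk lower bounds," *J. Mach. Learn. Res.*, vol. 17, 2016.

[6] S. Gerchinovitz, P. Ménard, and G. Stoltz, "Fano's inequality for random variables," *Statist. Sci.*, vol. 35, pp. 178–201, 2020.

[7] R. Bongole, T. J. Oechtering, and M. Skoglund, "Generalizing the Fano inequality further," arXiv:2601.12027, 2026.

[8] A. R. Esposito, "Minimax quantile bounds via information measures," arXiv:2608.20857, 2026.

[9] V. Erokhin, "$\varepsilon$-entropy of a discrete random variable," *Theory Probab. Appl.*, vol. 3, pp. 97–100, 1958.

[10] S.-W. Ho and S. Verdú, "On the interplay between conditional entropy and error probability," *IEEE Trans. Inform. Theory*, vol. 56, pp. 5930–5942, 2010.

[11] Y. Sakai, "Generalizations of Fano's inequality for conditional information measures via majorization theory," *Entropy*, vol. 22, art. 288, 2020.

[12] P. Harremoës and F. Topsøe, "Inequalities between entropy and index of coincidence derived from information diagrams," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2944–2960, 2001.

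[13] P. Harremoës, "Joint range of Rényi entropies," *Kybernetika*, vol. 45, pp. 901–911, 2009.

[14] S. Di Marino and A. Gerolin, "Optimal transport losses and Sinkhorn algorithm with general convex regularization," arXiv:2007.00976, 2020.

[15] D. Terjék and D. González-Sánchez, "Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm," arXiv:2105.14337, 2021.

[16] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, pp. 641–664, 1966.

[17] V. Cîrtoaje, "The equal variable method," *J. Inequal. Pure Appl. Math.*, vol. 8, no. 1, 2007.
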